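\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{\textbf{Global wellposedness of path-dependent forward-backward SDEs with finite rank memory}}
\author{Claude}
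\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a fully coupled multidimensional forward-backward SDE has a unique solution on every time interval when its coefficients depend on the forward path through finitely many continuous linear functionals. The coefficients are deterministic and Lipschitz, and the terminal condition and the driver at $(y,z)=0$ are bounded. The volatility is bounded, uniformly elliptic and independent of $Z$, but it may depend on $Y$. No monotonicity or smallness is assumed. The functionals are arbitrary, so the associated quasilinear system is degenerate and need not satisfy H\"ormander's condition. The decoupling field is nevertheless Lipschitz, with a constant that depends on the functionals only through their number and their norms. The result persists under a small Lipschitz dependence of all coefficients on the whole path, and of the volatility on $Z$. The proof rests on a Gaussian comparison in total variation and on a volume argument for ellipsoids. Two examples show that the Krylov--Safonov estimate fails for the operators treated here, and that the Lipschitz bound must depend on the rank.
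\end{abstract}

\section{Introduction}

Forward-backward SDEs (FBSDEs) express the first order conditions of stochastic control problems and games. Their coefficients depend on the past of the state as soon as the payoffs do, as with Asian options or the contracts of Principal--Agent theory. A path-dependent FBSDE has the form
\[
\begin{cases}
\mathrm{d}X_t=b_t(X,Y_t,Z_t)\dd t+\sigma_t(X,Y_t,Z_t)\dd W_t, & X_0=x,\\
\mathrm{d}Y_t=-f_t(X,Y_t,Z_t)\dd t+Z_t\dd W_t, & Y_T=g(X).
\end{cases}
\]
If the coefficients are Lipschitz and $\sigma$ depends weakly on $z$, the contraction argument of Antonelli \cite{Ant} solves it for small $T$. The main question is when it can be solved for a prescribed $T$.

Without path dependence there are two classical answers. One is monotonicity, see Hu and Peng \cite{HP} and Peng and Wu \cite{PW}. The other is non-degeneracy of the noise, which is the basis of the four step scheme of Ma, Protter and Yong \cite{MPY}. Delarue \cite{Del02} proved global wellposedness in every dimension for deterministic Lipschitz coefficients with suitable growth, when $\sigma=\sigma_t(x,y)$ is uniformly elliptic. His theorem relies on the theory of quasilinear parabolic systems \cite{LSU,Del03}. There, a H\"older estimate for linear equations with measurable coefficients comes first, and a gradient bound is deduced from it.

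Ma, Wu, Zhang and Zhang \cite{MWZZ} and Fromm and Imkeller \cite{FI} reduced global wellposedness to a Lipschitz bound on the decoupling field. Hu, Ren and Touzi \cite{HRT}, whose work is our starting point, carried this method to the path space. They reach arbitrary horizons for decoupled systems, and under a monotonicity condition when $b$ is free of $z$ and $\sigma$ is free of $(y,z)$. When $\sigma$ depends on $y$, their bound solves a Riccati equation, whose explosion limits the horizon. Monotone path-dependent systems were also studied by Ji and Yang \cite{JY}. Decoupling by a Girsanov transformation, as in Nam and Xu \cite{NX}, needs a volatility free of $(y,z)$. Dependence on finitely many dates can be handled by iterating the Markovian theory, see Ma, Zhang and Zheng \cite{MZZ}. For McKean--Vlasov control with finitely many dates, see Ouyang and Pham \cite{OP}. We know of no counterpart of Delarue's theorem in the literature even for
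\begin{equation}\label{model}
\mathrm{d}X_t=\sigma(Y_t)\dd W_t,\qquad
Y_t=\E\Big[G\Big(\int_{[0,T]}\nu(\mathrm{d}r)X_r\Big)\Big|\mathcal F_t\Big],
\end{equation}
where $\nu$ is a general matrix-valued measure.

This paper proves such a counterpart. Assume that the coefficients are deterministic and Lipschitz, that $g$, $f(\cdot,0,0)$ and $\sigma$ are bounded, and that $\sigma=\sigma_t(\x,y)$ is uniformly elliptic. Assume also that the path enters through $m$ linear functionals. Then the FBSDE is wellposed on every interval, with a Lipschitz bound that is uniform over all functionals of given norm (Theorem \ref{main}). The theorem also allows a small dependence on the rest of the path, and a small dependence of $\sigma$ on $z$.

Adding the functionals to the state makes the problem Markovian but destroys ellipticity. For \eqref{model} one obtains the system
\begin{equation}\label{pde}
\partial_tu^i+\tfrac12\Tr\big(\phi_t\,\sigma\sigma^\top(u)\,\phi_t^\top D^2u^i\big)=0
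\quad\text{on }[0,T)\times\R^m,\qquad \phi_t=\nu((t,T]).
\end{equation}
The noise may act in a single direction, which moves irregularly in time. Bouchard and Tan \cite{BT} used this change of variables for linear equations with one integral, under conditions on $\nu$. An affine $\phi$ gives the kinetic equation. Its Krylov--Safonov theory was asked for by Silvestre \cite{Sil} and is the subject of recent work by Zhu \cite{Zhu} and by Hao and Zhang \cite{HZ}. For general $\phi$ the Krylov--Safonov estimate is false (Example \ref{ex:KS}), so a different argument is needed.

Our proof uses the fact that the volatility is a function of the solution. First, we show that an It\^o process is close to a Gaussian vector in total variation if its volatility is a Lipschitz function of a semimartingale with small energy. The bound is uniform in $\phi$. Second, we start two solutions from nearby points that almost realize the local oscillation of the decoupling field. Both must have small energy, so the two laws overlap, and the oscillation is in fact small. Third, we measure the Lipschitz continuity of the field by an ellipsoid in $\R^m$ instead of a number. Each local step may shrink the ellipsoid by a fixed factor, but the noise stretches it in some direction by a much larger factor. Its volume doubles, which bounds the number of steps.

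Some of the tools are borrowed. Applying It\^o's formula to a Gaussian expectation evaluated at the predicted variance is the idea of the decomposition formula of Al\`os \cite{Alos}. Freezing a rough volatility to study a law appears in Fournier and Printems \cite{FP}. The smoothing step is a coupling by change of measure in the spirit of \cite{Bis,ATW}. Counting steps by a determinant is familiar from the ellipsoid method \cite{GLS}.

Section \ref{S2} states the assumptions and Section \ref{S3} recalls the local theory. Section \ref{S4} contains the main theorem, two special cases, two examples and the proof. Section \ref{S5} gives a stability estimate. The auxiliary results are proved in Section \ref{S6}.

\section{Notations and General Assumptions}\label{S2}

Let $W$ be a $k$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We denote by $|\cdot|$ the Euclidean or Frobenius norm and by $|\cdot|_{\op}$ the operator norm. The space $\mathbb S^2$ consists of the continuous adapted processes with square integrable supremum, and $\mathbb H^2$ of the progressive processes that are square integrable for $\mathrm{d}t\otimes\mathbb P$. Solutions are always taken in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. We use the standard $L^2$ estimates for Lipschitz SDEs and BSDEs, see \cite[Chapters 3 and 4]{Zhang}.

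Let $\mathcal C=\mathcal C([0,T],\R^d)$, with supremum norm $|\cdot|_\infty$. Fix any norm $\|\cdot\|\le|\cdot|_\infty$ on $\mathcal C$, a linear map $\ell:\mathcal C\to\R^m$ with $|\ell(\x)|\le\|\x\|$, and $\kappa\in[0,1]$. Set
\[
\|\x\|_t:=\|\x_{\cdot\wedge t}\|,\qquad \ell_t(\x):=\ell(\x_{\cdot\wedge t}),\qquad
[\x]_t^2:=|\ell_t(\x)|^2+\kappa^2\|\x\|_t^2 .
\]
The choice $\|\x\|^2=(1+T)^{-1}\big(\int_0^T|\x(r)|^2\dd r+|\x(T)|^2\big)$ makes $\|\cdot\|_t$ equivalent to the norm of \cite{HRT}. In all cases,
\begin{equation}\label{tri}
[\x]_t\le[\x]_s+\sqrt2\sup_{s\le r\le t}|\x(r)-\x(s)|,\qquad s\le t.
\end{equation}
We study the FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
\mathrm{d}X_t=\Phi_t\big(b_t(X,Y_t,Z_t)\dd t+\sigma_t(X,Y_t,Z_t)\dd W_t\big), & X_0=x,\\
\mathrm{d}Y_t=-f_t(X,Y_t,Z_t)\dd t+Z_t\dd W_t, & Y_T=g(X).
\end{cases}
\end{equation}
Here $(Y,Z)$ takes values in $\R^n\times\R^{n\times k}$, and $(b,\sigma)$ in $\R^p\times\R^{p\times k}$. The function $\Phi:[0,T]\to\R^{d\times p}$ is Borel with $|\Phi_t|_{\op}\le1$, and is otherwise arbitrary. The system of the introduction corresponds to $\Phi=I$.

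\begin{assum}\label{A}
The coefficients are deterministic Borel functions, and there is $K\ge1$ such that the following holds for all arguments. We write $\Delta$ for differences.
\begin{enumerate}[label=(\roman*)]
\item For $\xi=b,f$,
\begin{gather*}
|\Delta\xi_t|\le K\big([\Delta\x]_t+|\Delta y|+|\Delta z|\big),\\
|\Delta\sigma_t|\le K\big([\Delta\x]_t+|\Delta y|+\kappa|\Delta z|\big),\qquad
|\Delta g|\le K[\Delta\x]_T.
\end{gather*}
\item $|g|\le K$, $|f_t(\x,0,0)|\le K$, $|\sigma|\le K$, and $\int_0^T|b_t(0,0,0)|\dd t<\infty$.
\item $\sigma\sigma^\top\ge K^{-2}I$.
\end{enumerate}
\end{assum}

We speak of \emph{finite rank memory} when $\kappa=0$. Throughout, $C$ denotes a constant depending only on $(K,m,T)$, and $C_K$ a constant depending only on $K$. Since $|f|\le K(1+|y|+|z|)$ and $|g|\le K$, every solution on an interval $[s,T]$ satisfies
\begin{equation}\label{bound}
|Y_t|^2+\E_t\int_t^T|Z_r|^2\dd r\le C.
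\end{equation}

By the Riesz theorem, $\ell(\x)=\int\nu(\mathrm{d}r)\x(r)$ for a finite $\R^{m\times d}$-valued measure $\nu$. Define
\[
\phi_r:=\nu((r,T])\,\Phi_r,\qquad \Gamma_{s,t}:=\int_s^t\phi_r\phi_r^\top\dd r .
\]
Approximating indicators by continuous functions gives $|\phi_r|_{\op}\le1$, so $\Gamma_{s,t}\le(t-s)I$. If $\mathrm{d}X_r=\Phi_r(b_r\dd r+\sigma_r\dd W_r)$ on $[s,t]$, the stochastic Fubini theorem yields
\begin{equation}\label{memory}
\ell_t(X)=\ell_s(X)+\int_s^t\phi_r\,(b_r\dd r+\sigma_r\dd W_r).
\end{equation}
No lower bound on $\Gamma_{s,t}$ is assumed.

\section{The decoupling field}\label{S3}

An \emph{initial path} at time $s$ is an $\mathcal F_s$-measurable random element $\chi$ of $\mathcal C$ with $\E|\chi|_\infty^2<\infty$. A solution on $[s,t]$ \emph{starts from} $\chi$ if $X=\chi$ on $[0,s]$. Let $\mathbb F^{s,\chi}$ be the augmented filtration generated by $\chi$ and $(W_r-W_s)_{r\ge s}$.

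\begin{defn}
A family of maps $u_t:\mathcal C\to\R^n$, $t\in[t_0,T]$, with $u_T=g$ is an \emph{$M$-regular decoupling field} on $[t_0,T]$ if:
\begin{enumerate}[label=(\roman*)]
\item $|u_t(\x)-u_t(\x')|\le M[\x-\x']_t$ for all $t,\x,\x'$;
\item for all $t_0\le s\le t\le T$ and every initial path $\chi$ at time $s$, the FBSDE on $[s,t]$ with terminal condition $Y_t=u_t(X)$ has a unique solution starting from $\chi$. This solution is $\mathbb F^{s,\chi}$-adapted, and $Y_r=u_r(X)$ a.s. for each $r\in[s,t]$.
\end{enumerate}
The field is \emph{regular} if it is $M$-regular for some $M$.
\end{defn}

This is a deterministic version of the notion used in \cite{MWZZ,HRT}. By (ii) and \eqref{bound}, a regular field on $[t_0,T]$ is unique and bounded by $C$. We write $(X^{s,\x},Y^{s,\x},Z^{s,\x})$ for the solution on $[s,T]$ starting from a deterministic path $\x$. It is a functional of the increments of $W$ after $s$, so it can be driven by any other Brownian motion.

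We call $(X',Y',Z')\in\mathbb S^2\times\mathbb S^2\times\mathbb H^2$ an \emph{approximate solution} on $[s,t]$ if it satisfies the two differential equations in \eqref{fbsde} with additional terms $e^b_r\dd r+e^\sigma_r\dd W_r$ and $e^f_r\dd r$, respectively. Its \emph{defect} is
\[
\mathcal I_{s,t}:=\E\Big[\Big(\int_s^t\big(|e^b_r|+|e^f_r|\big)\dd r\Big)^2+\int_s^t|e_r^\sigma|^2\dd r\Big].
\]
The next two statements adapt \cite[Theorems 3.1 and 4.1, Lemma 5.1]{HRT} to the seminorms $[\,\cdot\,]_t$. They are proved in Section \ref{S6}.

\begin{lem}\label{local}
For every $M\ge1$ there are $\delta,\kappa_1>0$ and $M'\ge M$, depending only on $(K,M)$, with the following property. Let Assumption \ref{A} hold with $\kappa\le\kappa_1$, let $0\le t-s\le\delta$, and let $\bar g$ be $M$-Lipschitz for $[\,\cdot\,]_t$. Then the FBSDE on $[s,t]$ with $Y_t=\bar g(X)$ has a unique solution starting from any initial path $\chi$, and it is $\mathbb F^{s,\chi}$-adapted. Its difference with any approximate solution satisfies
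\begin{multline}\label{locest}
\E\Big[\sup_{[s,t]}|\Delta X-\Delta X_s|^2+\sup_{[s,t]}|\Delta Y|^2+\int_s^t|\Delta Z_r|^2\dd r\Big]\\
\le M'^2\Big(\E\,[\Delta X]_s^2+\E|Y'_t-\bar g(X')|^2+\mathcal I_{s,t}\Big).
\end{multline}
\end{lem}

\begin{prop}\label{extend}
The constants $\delta$ and $\kappa_1$ can be chosen so that, for $\kappa\le\kappa_1$, every $M$-regular decoupling field on $[t_0,T]$ extends to an $M'$-regular one on $[(t_0-\delta)^+,T]$.
\end{prop}

\section{Main Results}\label{S4}

\subsection{Global wellposedness of the FBSDE}

\begin{thm}\label{main}
For all $K\ge1$, $m\ge1$ and $T>0$ there are $\kappa_0>0$ and $M<\infty$, depending only on $(K,m,T)$, such that the following holds. Under Assumption \ref{A} with $0\le\kappa\le\kappa_0$, the FBSDE \eqref{fbsde} has an $M$-regular decoupling field $u$ on $[0,T]$. In particular it has a unique solution for every $x\in\R^d$, and $Y_t=u_t(X)$.
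\end{thm}

\begin{rem}
\begin{enumerate}
\item For finite rank memory there is no smallness condition. The case $\Phi=I$, $\ell(\x)=\x(T)$, $\kappa=0$ is Delarue's theorem for bounded $\sigma$.
\item Boundedness of $g$ cannot simply be dropped. For $\mathrm{d}X=Y\dd t+\mathrm{d}W$, $f=0$ and $g(X)=X_T$, the field is $x/(1-(T-t))$, as in \cite[Example 4.2]{HRT}. Nor can one allow general random coefficients: with terminal condition $\tanh(X_T-W_T)$, the same system reduces to the inviscid Burgers equation, which forms a shock.
\item The proof does not give explicit values of $\kappa_0$ and $M$. Nonlinear functionals such as $\int h(X_r)\dd r$ or the running maximum are covered only as small perturbations.
\end{enumerate}
\end{rem}

\subsubsection{The case of integral functionals}

\begin{cor}\label{cor:int}
Let $\mu$ be a finite $\R^{m'\times d}$-valued measure on $[0,T]$, and set $A_t(\x):=\int_{[0,t]}\mu(\mathrm{d}r)\x(r)$. Let $\Phi=I$. Assume that the coefficients are deterministic Borel functions of $(t,\x(t),A_t(\x),y,z)$, Lipschitz in the last four variables uniformly in $t$. Assume that $\sigma$ does not depend on $z$, and that Assumption \ref{A}(ii)--(iii) holds. Then \eqref{fbsde} has a unique solution on $[0,T]$, and
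\[
|u_t(\x)-u_t(\x')|\le L\big(|\x(t)-\x'(t)|+|A_t(\x-\x')|\big),
\]
where $L$ depends on $\mu$ only through its dimensions and a bound on its total variation.
\end{cor}

\begin{proof}
Take $\ell(\x)=c\,(\x(T),A_T(\x))$, with $c>0$ so small that $|\ell(\x)|\le|\x|_\infty$. Since $A_T(\x_{\cdot\wedge t})=A_t(\x)+\mu((t,T])\x(t)$, the quantities $|\ell_t(\x)|$ and $|\x(t)|+|A_t(\x)|$ are comparable. Apply Theorem \ref{main} with $\kappa=0$.
\end{proof}

If $\mu$ has a square integrable density, this bound makes $u$ Lipschitz for the norm of \cite{HRT}. The maximal interval considered there is then all of $[0,T]$.

\subsubsection{The case of degenerate Markovian systems}

\begin{cor}\label{cor:deg}
Let $B_t\in\R^{d\times d}$ and $\Psi_t\in\R^{d\times p}$ be bounded Borel functions of time. Replace the forward equation in \eqref{fbsde} by
\[
\mathrm{d}X_t=B_tX_t\dd t+\Psi_t\big(b_t(X_t,Y_t,Z_t)\dd t+\sigma_t(X_t,Y_t)\dd W_t\big).
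\]
Let $(b,\sigma,f,g)$ satisfy Assumption \ref{A} with $\ell(\x)=\x(T)$ and $\kappa=0$. Then the FBSDE has a unique solution on $[0,T]$, and $Y_t=u_t(X_t)$. The Lipschitz constant of $u_t$ is bounded in terms of $K,d,T$ and the bounds on $B$ and $\Psi$.
\end{cor}

\begin{proof}
Let $\dot R_t=B_tR_t$ with $R_0=I$. The process $R_t^{-1}X_t$ solves a system of the form \eqref{fbsde} with $\Phi_t=cR_t^{-1}\Psi_t$ and with $b,\sigma$ divided by $c$. Choose $c>0$ such that $|\Phi_t|_{\op}\le1$ and apply Theorem \ref{main}.
\end{proof}

No controllability of $(B,\Psi)$ is required. By It\^o's formula and uniqueness, a classical solution of the associated quasilinear system with bounded first and second space derivatives coincides with $u$. The corollary is therefore an a priori gradient bound for such solutions. It applies to \eqref{pde}, and to kinetic systems
\[
\partial_tu^i+v\cdot\nabla_xu^i+\tfrac12\Tr\big(\sigma_t\sigma_t^\top(x,v,u)D_v^2u^i\big)=0,\qquad 1\le i\le n.
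\]

\subsection{Two examples}

The first example shows that linear equations with our type of degeneracy have no Krylov--Safonov estimate. It uses the fact, due to Fabes and Kenig \cite{FK}, that a uniformly elliptic diffusion can have a singular law at a fixed time.

\begin{exmp}[No decay of oscillation for the linear equation]\label{ex:KS}
Let $d=2$, $p=k=1$, and let $T$ be an even integer. Let $\Phi_t=e_1$ on $[2i,2i+1)$ and $\Phi_t=e_2$ on $[2i+1,2i+2)$, so that $\int_0^T\Phi_t\Phi_t^\top\dd t=\frac T2I$. We claim that for every $\eps>0$ there are $a(t,x)\in[\frac23,2]$ and $g(x)\in[-1,1]$, Lipschitz in $x$, with the following property. If $\mathrm{d}X=\Phi_t\sqrt{a(t,X_t)}\dd W$, then $x\mapsto\E[g(X_T)|X_0=x]$ oscillates by at least $2-\eps$ on $\{0\}\times[0,2\pi]$. A Krylov--Safonov estimate would force this oscillation to vanish as $T\to\infty$.

For integers $N,q\ge2$, put $r_j=1-q^{-4j}$ and $q_j=q^{2j-1}$. For $\varsigma\in[-1,1]$, let $\xi$ be the scalar driftless diffusion on $[0,1]$ with variance rate
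\[
\big(1+\tfrac\varsigma2\cos(q_j\xi)\big)^{-1}\ \text{ on }[r_{j-1},r_j),\ 1\le j\le N,\qquad 1\ \text{ on }[r_N,1].
\]
Take $\varsigma=\pm1$. On the $j$-th interval, $q_j\xi$ is a fixed elliptic diffusion on the circle, run for time $q^2-q^{-2}$. Its invariant density is proportional to $1\pm\frac12\cos$. Hence $\E_{r_{j-1}}\cos(q_j\xi_{r_j})\to\pm\frac14$ uniformly as $q\to\infty$. Moreover $\E|q_j(\xi_1-\xi_{r_j})|^2\le2q^{-2}$. By orthogonality of martingale differences, the function $\psi(\xi)=\frac1N\sum_{j\le N}\cos(q_j\xi)$ satisfies
\[
\limsup_{q\to\infty}\ \sup_{\xi_0}\ \E\big|\psi(\xi_1)\mp\tfrac14\big|^2\le 1/N .
\]
Let $h$ be the projection of $8\psi$ on $[-1,1]$. For $N$ and then $q$ large, $h(\xi_1)=\varsigma$ with probability at least $1-\eps/(4T)$, for $\varsigma=\pm1$ and every $\xi_0$. In particular the $2\pi$-periodic function $h$ takes both values $\pm1$.

On each unit interval, let the active coordinate of $X$ move as $\xi$, with $\varsigma$ equal to $h$ of the frozen coordinate. If $h(X_0^2)=\pm1$, this sign is passed from one coordinate to the other, and $h(X_T^2)=h(X^2_0)$ with probability at least $1-\eps/4$. The claim follows with $g(x)=h(x_2)$.
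\end{exmp}

\begin{exmp}[The bound must depend on the rank]\label{ex:rank}
Let $T=1$, $d=m=N+1$, $p=k=n=1$, $\ell(\x)=\x(1)$, and $\Phi_t=e_i$ on $[\frac{i-1}N,\frac iN)$. Let $\pi$ and $\pi_0$ be the projections on $[1,2]$ and $[-1,1]$. Take
\[
b=f=0,\qquad \sigma(y)=\sqrt{\pi(y)},\qquad g(x)=\pi\big(x_1^2+\dots+x_N^2+\pi_0(x_m)\big).
\]
Assumption \ref{A} holds with $K=4$ and $\kappa=0$ for every $N$. Let $M\ge1$ be a Lipschitz constant of $u$. By uniqueness, for $|c|\le1$,
\[
u_{i/N}(x_1,\dots,x_i,0,\dots,0,c)=V_i(x_1^2+\dots+x_i^2+c)
\]
for some function $V_i$. Varying $c$ shows that $V_i$ is $M$-Lipschitz.

Start from $X_0=(0,\dots,0,c)$. The process $Y$ is a martingale with values in $[1,2]$, and $\E|Y_{i/N}-Y_{(i-1)/N}|^2\le M^2\E|X_1^i|^4=O(M^2N^{-2})$. Thus $Y_t-Y_0=O(MN^{-1/2})$ in $L^2$, uniformly in $t$. Also $\sum_{i\le N}|X_1^i|^2=\int_0^1Y_t\dd t+O(N^{-1/2})$ in $L^2$. The terminal condition gives
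\[
|Y_0-\pi(Y_0+c)|\le\eta:=C_1MN^{-1/2},
\]
with a numerical constant $C_1$. If $\eta\le\frac18$, this forces $Y_0\ge\frac74$ for $c=2\eta$, and $Y_0\le\frac54$ for $c=-2\eta$. Then $\frac12\le4\eta M$. Whether or not $\eta\le\frac18$, we obtain $M\ge c_1m^{1/4}$ for a numerical constant $c_1>0$.
\end{exmp}

\subsection{Existence of Regular Decoupling Field}

Fix $(K,m,T)$. By a \emph{system} we mean any choice of $d,p,k,n$, of $\|\cdot\|,\ell,\kappa,\Phi$, and of coefficients satisfying Assumption \ref{A}. We argue on all systems at once. Call $t\in[0,T]$ \emph{good} if there are $\kappa(t)>0$ and $M(t)\ge2$ such that every system with $\kappa\le\kappa(t)$ has an $M(t)$-regular decoupling field on $[t,T]$.

Theorem \ref{main} says that $0$ is good. Suppose that it is not. Since $T$ is good, Proposition \ref{extend} shows that the good times form an interval
\[
(t^*,T],\qquad 0\le t^*<T.
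\]
We shall reach a contradiction by proving that $t^*$ is good.

\subsubsection{Gaussian comparison and decay of the energy}

Write $\mathcal N_A$ for the centered Gaussian law with covariance $A$. The following lemma is proved in Section \ref{S6}. Its constant does not depend on $\phi$, and $A$ may be singular.

\begin{lem}\label{gauss}
Let $\phi:[0,\tau]\to\R^{m\times p}$ be bounded and Borel. Let $b\in\mathbb H^2$, and let $\sigma$ be a progressive process with $|\sigma|\le K$ and $a:=\sigma\sigma^\top\ge K^{-2}I$. Assume that, for a deterministic integrable function $\mu\ge0$,
\begin{equation}\label{forecast}
\E|a_r-\E_sa_r|^2\le\int_s^r\mu_t\dd t,\qquad 0\le s\le r\le\tau .
\end{equation}
Set $\Xi_t:=\int_0^t\phi_r(b_r\dd r+\sigma_r\dd W_r)$ and $A:=\int_0^\tau\phi_r\E[a_r]\phi_r^\top\dd r$. Then, for every Borel $\psi:\R^m\to[-1,1]$,
\[
\Big|\E\psi(\Xi_\tau)-\int\psi\dd\mathcal N_A\Big|\le C_K\Big(m\int_0^\tau\mu_t\dd t+\E\int_0^\tau|b_t|^2\dd t\Big)^{1/2}.
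\]
\end{lem}

\begin{prop}\label{energy}
For every $\eps>0$ there is $\rho\in(0,\sqrt{T-t^*}]$ with the following property. If $t^*\le s\le t\le t^*+\rho^2$, and if a system with $\kappa\le\rho$ has a regular decoupling field on $[s,T]$, then
\[
\E\int_s^t|Z_r^{s,\x}|^2\dd r\le\eps^2\qquad\text{for all }\x\in\mathcal C.
\]
\end{prop}

\begin{proof}[\textbf{Proof of Proposition \ref{energy}}]
\emph{Step 1: centering.} Call a system \emph{centered} if $b_t(0,0,0)=0$ for all $t$. Given a system and a point $(s,\x)$, let $\bar\x$ equal $\x$ on $[0,s]$ and solve $\mathrm{d}\bar\x(t)=\Phi_tb_t(\bar\x,0,0)\dd t$ on $[s,T]$. Translate the path argument of all coefficients by $\bar\x$, and subtract $b_t(\bar\x,0,0)$ from the drift. The new system is centered and has the same $K$ and $\kappa$. On $[s,T]$ its solutions are $(X-\bar\x,Y,Z)$. It is therefore enough to treat centered systems and $\x=0$.

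For a centered system, \eqref{bound} gives $|b_r|\le C(1+|X_{\cdot\wedge r}|_\infty+|Z_r|)$ along a solution. Together with \eqref{bound}, the inequalities of Cauchy--Schwarz, Doob and Gronwall yield
\begin{equation}\label{small}
\E|X^{s,\x}_{\cdot\wedge t}|_\infty^2\le C\big(|\x|_\infty^2+t-s\big).
\end{equation}
For $0<\rho\le1\wedge\sqrt{T-t^*}$, let
\[
Q_\rho:=\{(s,\x):\ t^*\le s\le t^*+\rho^2,\ |\x|_\infty\le\rho\},\qquad
D(\rho):=\sup|u_s(\x)-u_{s'}(\x')|^2 .
\]
The supremum is over all $(s,\x),(s',\x')\in Q_\rho$ and all centered systems with $\kappa\le\rho$ that have a regular field on $[s\wedge s',T]$. The function $D$ is bounded and nondecreasing. Let $D_0$ be its limit at $0$. We show in Steps 2 to 4 that $D_0=0$.

\emph{Step 2: extremal points have small energy.} Fix $\theta\in(0,1)$, and choose $\rho$ with $D(\rho)\le D_0+\theta$. The time $t:=t^*+\theta^2\rho^2$ is good. Put
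\[
L:=M(t),\qquad \eta:=\min\{\theta\rho,\ \kappa(t),\ \theta/L\}.
\]
Since $D(\eta)\ge D_0$, there are a centered system with $\kappa\le\eta$ and points $(s,\x),(s',\x')\in Q_\eta$ whose values $y=u_s(\x)$ and $y'=u_{s'}(\x')$ satisfy
\begin{equation}\label{extremal}
|y-y'|^2\ge D_0-\theta .
\end{equation}
Note that $s,s'\le t$ and that $u_t$ is $L$-Lipschitz. The constants $C$ below do not depend on $\theta,\rho$ or $L$.

Let $(X,Y,Z)$ start from $(s,\x)$, and write $b_r,f_r$ for the coefficients along it. By \eqref{small}, $(t,X_{\cdot\wedge t})\in Q_\rho$ outside an event of probability at most $C\theta^2$. Since $Y_t=u_t(X)$ is bounded,
\[
\E|Y_t-y'|^2\le D(\rho)+C\theta^2\le D_0+C\theta .
\]
On the other hand, It\^o's formula gives
\[
\E|Y_t-y'|^2=|y-y'|^2+\E\int_s^t|Z_r|^2\dd r-2\E\int_s^t(Y_r-y')\cdot f_r\dd r .
\]
By \eqref{bound}, the last term is at most $C\sqrt{t-s}\le C\theta$ in absolute value. Now \eqref{extremal} gives $\E\int_s^t|Z_r|^2\dd r\le C\theta$, and consequently
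\begin{equation}\label{smallenergy}
\E|Y_t-y|^2+\E\int_s^t\big(1+|b_r|^2+|Z_r|^2\big)\dd r\le C\theta .
\end{equation}

\emph{Step 3: the memory is almost Gaussian.} Set
\[
\sigma^0_r:=\sigma_r(X,Y_r,0),\qquad a_r:=\sigma^0_r(\sigma_r^0)^\top,\qquad
\Xi:=\int_s^t\phi_r(b_r\dd r+\sigma_r^0\dd W_r).
\]
By \eqref{memory} and Assumption \ref{A}(i),
\begin{equation}\label{close}
\E|\ell_t(X)-\Xi|\le|\ell_s(\x)|+C\kappa\le C\eta .
\end{equation}
For $s\le r'\le r\le t$, the matrix $\sigma_r\sigma_r^\top(X_{\cdot\wedge r'},Y_{r'},0)$ is $\mathcal F_{r'}$-measurable. Conditional expectation is an orthogonal projection, so
\begin{align*}
\E|a_r-\E_{r'}a_r|^2&\le C\,\E\Big[\sup_{[r',r]}|X-X_{r'}|^2+|Y_r-Y_{r'}|^2\Big]\\
&\le C\int_{r'}^r\E\big[1+|b_v|^2+|Z_v|^2\big]\dd v .
\end{align*}
We apply Lemma \ref{gauss} to the Brownian motion $W_{s+\cdot}-W_s$. With $A:=\int_s^t\phi_r\E[a_r]\phi_r^\top\dd r$, the estimate \eqref{smallenergy} gives, for bounded Borel $\psi$,
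\begin{equation}\label{tv}
\Big|\E\psi(\Xi)-\int\psi\dd\mathcal N_A\Big|\le C\sqrt\theta\,\sup|\psi| .
\end{equation}

\emph{Step 4: the two laws overlap.} For $\xi\in\R^m$ define
\[
\psi(\xi):=|y-y'|\wedge\inf_{\w\in\mathcal C}\Big\{|u_t(\w)-y|+L|\ell_t(\w)-\xi|+L\kappa\|\w\|_t\Big\},
\]
and define $\psi'$ by exchanging $y$ and $y'$. Both functions are $L$-Lipschitz, with values in $[0,C]$. For all $\w,\w'$ and $\xi$ we have
\[
|u_t(\w)-u_t(\w')|\le L\big(|\ell_t(\w)-\xi|+|\ell_t(\w')-\xi|+\kappa\|\w\|_t+\kappa\|\w'\|_t\big).
\]
It follows that
\begin{equation}\label{sum}
\psi+\psi'\ge|y-y'|\quad\text{on }\R^m .
\end{equation}
Take $\w=X_{\cdot\wedge t}$ in the infimum. By \eqref{small}, \eqref{smallenergy} and \eqref{close}, $\E\psi(\Xi)\le C\sqrt\theta+CL\eta\le C\sqrt\theta$. Then \eqref{tv} and the Lipschitz bound on $\psi$ yield
\begin{equation}\label{psismall}
\int\psi\dd\mathcal N_{A+\eta^2I}\le C\sqrt\theta+L\eta\sqrt m\le C\sqrt\theta .
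\end{equation}
Let $B:=(2K^2)^{-1}(\Gamma_{t^*,t}+\eta^2I)$. Since $K^{-2}\Gamma_{s,t}\le A\le K^2\Gamma_{s,t}$ and $\Gamma_{t^*,s}\le\eta^2I$, we have
\[
B\le A+\eta^2I\le2K^4B .
\]
Comparing densities gives $\mathcal N_B\le(2K^4)^{m/2}\mathcal N_{A+\eta^2I}$. By \eqref{psismall}, $\int\psi\dd\mathcal N_B\le C\sqrt\theta$.

The same argument from $(s',\x')$ gives $\int\psi'\dd\mathcal N_B\le C\sqrt\theta$, with the same matrix $B$. By \eqref{sum} and \eqref{extremal}, $D_0\le C\theta$. As $\theta$ is arbitrary, $D_0=0$.

\emph{Step 5: conclusion.} Consider a centered system with $\kappa\le\rho$, times $s,t$ as in the statement, and the solution starting from $(s,0)$. By \eqref{small}, $(t,X_{\cdot\wedge t})\in Q_{\sqrt\rho}$ with probability at least $1-C\rho$. Hence, for small $\rho$,
\[
\E\int_s^t|Z_r|^2\dd r\le2\E|Y_t-Y_s|^2+C(t-s)\le2D(\sqrt\rho)+C\rho .
\]
The right side tends to $0$ with $\rho$.
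\end{proof}

\subsubsection{Dominating ellipsoids}

For a positive definite $m\times m$ matrix $G$, write $|\xi|_G^2:=\xi^\top G^{-1}\xi$. For $\beta\ge0$, we say that $u_t$ is \emph{$(G,\beta)$-Lipschitz} if
\[
|u_t(\x)-u_t(\x')|^2\le|\ell_t(\x-\x')|_G^2+\beta\|\x-\x'\|_t^2\qquad\text{for all }\x,\x'.
\]
A larger $G$ means a better bound. The next lemma, proved in Section \ref{S6}, replaces the dominating ODE of \cite{MWZZ,HRT}.

\begin{lem}\label{step}
There are $c_0\in(0,1)$ and $C_0\ge1$, depending only on $K$, with the following property. Let $u$ be a regular decoupling field on $[s,T]$, let $t\in[s,T]$ and $\eps\in(0,1]$, and let $u_t$ be $(G,\beta)$-Lipschitz. Assume that
\begin{gather}
c_0^{-1}\kappa^2I\le G\le I,\qquad \kappa^2\le\beta\le c_0,\qquad \Tr(G^{-1}\Gamma_{s,t})\le c_0,\label{h1}\\
t-s\le\eps^2,\qquad \sup_{\x}\E\int_s^t|Z_r^{s,\x}|^2\dd r\le\eps^2.\label{h2}
\end{gather}
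Then $u_s$ is $\big(C_0^{-1}(G+\eps^{-2}\Gamma_{s,t}),\,C_0\beta\big)$-Lipschitz.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Choose $\eps\in(0,1]$ such that
\begin{equation}\label{choice}
1+c_0\eps^{-2}\ge2C_0^m .
\end{equation}
Let $\rho$ be given by Proposition \ref{energy}, and decrease it so that $\rho^2\le\eps^2/2$. The time $t_0:=t^*+\rho^2$ is good. Put $M_0:=M(t_0)$, choose an integer $N$ with $2^N>M_0^{2m}$, and set
\[
M:=C_0^{N/2}M_0,\qquad \bar\kappa:=\min\{\rho,\ \kappa(t_0),\ \sqrt{c_0}/M\}.
\]

We claim that if a system with $\kappa\le\bar\kappa$ has a regular field on $[s,T]$, with $s\ge t^*$, then $u_s$ is $M$-Lipschitz for $[\,\cdot\,]_s$. This is clear for $s\ge t_0$, so let $s<t_0$. Set $G_0:=M_0^{-2}I$ and $\beta_0:=M_0^2\kappa^2$. Then $u_{t_0}$ is $(G_0,\beta_0)$-Lipschitz. For $0\le j<N$, define
\begin{gather*}
t_{j+1}:=\min\big\{r\in[s,t_j]:\ \Tr(G_j^{-1}\Gamma_{r,t_j})\le c_0\big\},\\
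G_{j+1}:=C_0^{-1}\big(G_j+\eps^{-2}\Gamma_{t_{j+1},t_j}\big),\qquad \beta_{j+1}:=C_0\beta_j .
\end{gather*}
For all $j\le N$, induction gives
\[
M^{-2}I\le G_j\le G_0+\eps^{-2}\Gamma_{t_j,t_0}\le I,\qquad \kappa^2\le\beta_j\le M^2\kappa^2\le c_0 .
\]
Thus \eqref{h1} holds on each interval $[t_{j+1},t_j]$, and \eqref{h2} holds by the choice of $\rho$. By Lemma \ref{step}, $u_{t_j}$ is $(G_j,\beta_j)$-Lipschitz for every $j\le N$.

Suppose that $t_N>s$. By continuity, $\Tr(G_j^{-1}\Gamma_{t_{j+1},t_j})=c_0$ for all $j<N$. Since $\det(I+H)\ge1+\Tr H$ for $H\ge0$, condition \eqref{choice} gives
\[
\det G_{j+1}\ge C_0^{-m}(1+c_0\eps^{-2})\det G_j\ge2\det G_j .
\]
Then $\det G_N\ge2^NM_0^{-2m}>1$, which contradicts $G_N\le I$. Hence $t_N=s$. The claim follows from $G_N\ge M^{-2}I$ and $\beta_N\le M^2\kappa^2$.

Let $\delta,\kappa_1$ be given by Proposition \ref{extend} for this $M$, and take a system with $\kappa\le\bar\kappa\wedge\kappa_1$. Its field on $[t_0,T]$ extends to a regular field on $[(t_0-\delta)\vee t^*,T]$. By the claim, the extension is again $M$-regular. After finitely many extensions of length $\delta$ we reach $t^*$. So $t^*$ is good, which is the desired contradiction.
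\end{proof}

\section{Stability on an arbitrary horizon}\label{S5}

The uniform bound gives a stability estimate, by the argument of \cite{MWZZ} and \cite[Theorem 5.2]{HRT}. We take $\kappa_0$ no larger than the constant $\kappa_1$ that Lemma \ref{local} associates with $M$.

\begin{thm}\label{stab}
Under the assumptions of Theorem \ref{main}, the difference between the solution of \eqref{fbsde} and any approximate solution $(X',Y',Z')$ on $[0,T]$ satisfies
\[
\E\Big[\sup_{[0,T]}|\Delta X|^2+\sup_{[0,T]}|\Delta Y|^2+\int_0^T|\Delta Z_t|^2\dd t\Big]
\le C\Big(|\Delta X_0|^2+\E|Y_T'-g(X')|^2+\mathcal I_{0,T}\Big),
\]
where $C$ depends only on $(K,m,T)$.
\end{thm}

In particular, $(X',Y',Z')$ may solve a perturbed FBSDE with random coefficients or with memory of infinite rank.

\begin{proof}[\textbf{Proof of Theorem \ref{stab}}]
Take a uniform partition $(t_i)$ of $[0,T]$ with $\lceil T/\delta\rceil$ intervals, where $\delta$ comes from Lemma \ref{local}. Let $E_i:=\E|Y'_{t_i}-u_{t_i}(X')|^2$. On $[t_i,t_{i+1}]$, apply \eqref{locest} with $\bar g=u_{t_{i+1}}$ to the solution starting from $X'_{\cdot\wedge t_i}$. This gives $E_i\le C(E_{i+1}+\mathcal I_{0,T})$. By backward induction, every $E_i$ is bounded by the right side of the statement. Now apply \eqref{locest} to $(X,Y,Z)$ on the successive intervals, and conclude by forward induction.
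\end{proof}

\section{Technical proofs}\label{S6}

\begin{proof}[\textbf{Proof of Lemma \ref{gauss}}]
Set $\lambda:=K^{-2}$ and $\vartheta^2:=m\int_0^\tau\mu_t\dd t+\E\int_0^\tau|b_t|^2\dd t$. We may assume $\vartheta\le1$. We may also assume $\psi\in C_c^\infty$, since such functions determine the total variation norm. Write $P_Sh(x):=\int h(x+\xi)\,\mathcal N_S(\mathrm{d}\xi)$. Fix $\eta>0$ and define
\[
\Sigma_t:=\eta I+\frac\lambda2\int_t^\tau\phi_r\phi_r^\top\dd r,\qquad
S_t:=\eta I+\E_t\int_t^\tau\phi_r\Big(a_r-\frac\lambda2I\Big)\phi_r^\top\dd r .
\]
Then $S_t\ge\Sigma_t$, $S_0+\Sigma_0=A+2\eta I$, and $S_\tau+\Sigma_\tau=2\eta I$.

\emph{Step 1: the predicted covariance has small relative variation.} By martingale representation, $a_r=\E a_r+\sum_j\int_0^r\zeta^j_{t,r}\dd W_t^j$ for a.e. $r$, with jointly measurable symmetric matrices $\zeta^j$. By the stochastic Fubini theorem,
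\[
\mathrm{d}S_t=-\phi_t\Big(a_t-\frac\lambda2I\Big)\phi_t^\top\dd t+\sum_jH_t^j\dd W_t^j,\qquad
H_t^j:=\int_t^\tau\phi_r\zeta_{t,r}^j\phi_r^\top\dd r .
\]
Let $\alpha_t^2:=\sum_j|S_t^{-1/2}H_t^jS_t^{-1/2}|^2$. We claim that
\begin{equation}\label{alpha}
\E\int_0^\tau\alpha_t^2\dd t\le\frac{4m}{\lambda^2}\int_0^\tau\mu_t\dd t .
\end{equation}
Since $|S_t^{-1/2}\Sigma_t^{1/2}|_{\op}\le1$, replacing $S_t$ by $\Sigma_t$ can only increase $\alpha_t$. Put $e_{t,r}:=\Sigma_t^{-1/2}\phi_r$, so that
\begin{equation}\label{frame}
\int_t^\tau e_{t,r}e_{t,r}^\top\dd r\le\frac2\lambda I .
\end{equation}
For any $m\times m$ matrix $B$ with $|B|=1$, the Cauchy--Schwarz inequality and \eqref{frame} give
\[
\big\langle B,\Sigma_t^{-1/2}H_t^j\Sigma_t^{-1/2}\big\rangle
=\int_t^\tau\big\langle Be_{t,r},\,e_{t,r}\zeta_{t,r}^j\big\rangle\dd r
\le\Big(\frac2\lambda\int_t^\tau|e_{t,r}|^2|\zeta_{t,r}^j|^2\dd r\Big)^{1/2}.
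\]
With $|\zeta|^2=\sum_j|\zeta^j|^2$, we deduce
\begin{equation}\label{alpha2}
\E\int_0^\tau\alpha_t^2\dd t\le\frac2\lambda\int_0^\tau\!\!\int_0^r|e_{t,r}|^2\,\E|\zeta_{t,r}|^2\dd t\dd r .
\end{equation}
Assumption \eqref{forecast} says that $\int_s^r\E|\zeta_{t,r}|^2\dd t\le\int_s^r\mu_t\dd t$ for every $s\le r$. The function $t\mapsto|e_{t,r}|^2=\Tr(\phi_r^\top\Sigma_t^{-1}\phi_r)$ is nonnegative and nondecreasing. On $[0,r]$ it is therefore a positive mixture of indicators of intervals $[s,r]$. Hence we may replace $\E|\zeta_{t,r}|^2$ by $\mu_t$ in \eqref{alpha2}. Finally $\int_t^\tau|e_{t,r}|^2\dd r\le2m/\lambda$ by \eqref{frame}, and \eqref{alpha} follows from Fubini's theorem.

\emph{Step 2: It\^o's formula.} For symmetric $H$, write $\mathcal D_H:=\Tr(HD^2)$. The derivative of $P_Sh$ with respect to $S$ in the direction $H$ is $\frac12\mathcal D_HP_Sh$. Let $\hat H=S^{-1/2}HS^{-1/2}$. Gaussian integration by parts writes $\mathcal D_HP_Sh$ and $\mathcal D_H^2P_Sh$ as integrals of $h$ against the Wick polynomials with coefficients $\hat H$ and $\hat H\otimes\hat H$. Thus, for scalar or vector valued $h$,
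\begin{equation}\label{wick}
|\mathcal D_HP_Sh|\le\sqrt2\,|\hat H|\,(P_S|h|^2)^{1/2},\qquad
|\mathcal D_H^2P_Sh|\le\sqrt{24}\,|\hat H|^2(P_S|h|^2)^{1/2}.
\end{equation}

Let $\psi_t:=P_{\Sigma_t}\psi$ and $\mathcal L_t:=\partial_t+\frac\lambda4\mathcal D_{\phi_t\phi_t^\top}$. For a.e. $t$,
\[
\mathcal L_t\psi_t=0,\qquad \mathcal L_t(\psi_t^2)=\frac\lambda2|\phi_t^\top\nabla\psi_t|^2 .
\]
For $h_t=\psi_t$ or $h_t=\psi_t^2$, the process $P_{S_t}h_t(\Xi_t)$ is a smooth function of $(\Xi_t,S_t,\Sigma_t)$ with bounded derivatives. In It\^o's formula, the term $\frac12\mathcal D_{\phi a\phi^\top}$ coming from $\Xi$ cancels against the drift of $S$. Up to a true martingale, the process is the time integral of
\begin{equation}\label{drift}
P_{S_t}(\mathcal L_th_t)+b_t\cdot P_{S_t}(\phi_t^\top\nabla h_t)
+\frac12\sum_j\sigma_t^j\cdot\mathcal D_{H_t^j}P_{S_t}(\phi_t^\top\nabla h_t)
+\frac18\sum_j\mathcal D_{H_t^j}^2P_{S_t}h_t ,
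\end{equation}
evaluated at $\Xi_t$. Here $\sigma^j$ is the $j$-th column of $\sigma$.

\emph{Step 3: conclusion.} Put
\[
q_t^2:=P_{S_t}\big(|\phi_t^\top\nabla\psi_t|^2\big)(\Xi_t),\qquad \omega_t:=|b_t|+K\alpha_t .
\]
By \eqref{alpha}, $\E\int_0^\tau(\omega_t^2+\alpha_t^2)\dd t\le C_K\vartheta^2$. For $h_t=\psi_t^2$, the bounds \eqref{wick} and $|\psi_t|\le1$ show that \eqref{drift} is at least
\[
\frac\lambda2q_t^2-2q_t\omega_t-\alpha_t^2\ \ge\ \frac\lambda4q_t^2-\frac4\lambda\omega_t^2-\alpha_t^2 .
\]
The corresponding process takes values in $[0,1]$, so $\E\int_0^\tau q_t^2\dd t\le C_K$. For $h_t=\psi_t$, the absolute value of \eqref{drift} is at most $q_t\omega_t+\alpha_t^2$. Therefore
\[
\big|\E P_{2\eta I}\psi(\Xi_\tau)-P_{A+2\eta I}\psi(0)\big|\le\E\int_0^\tau(q_t\omega_t+\alpha_t^2)\dd t\le C_K\vartheta .
\]
Letting $\eta\to0$ ends the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{step}}]
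\emph{Step 1: a deterministic control.} Fix $\x,\x'\in\mathcal C$ and set
\[
\hat G:=G+\eps^{-2}\Gamma_{s,t},\qquad h:=\ell_s(\x'-\x),\qquad w:=\hat G^{-1}h,\qquad \gamma_r:=-\eps^{-2}\phi_r^\top w .
\]
Then
\begin{equation}\label{control}
h+\int_s^t\phi_r\gamma_r\dd r=Gw,\qquad |Gw|_G^2+\eps^2\int_s^t|\gamma_r|^2\dd r=|h|_{\hat G}^2 .
\end{equation}
With $\Lambda^2:=|h|_{\hat G}^2+\beta\|\x'-\x\|_s^2$, we must prove that $|u_s(\x')-u_s(\x)|\le\sqrt{C_0}\,\Lambda$. Both $\Lambda$ and $\gamma$ are homogeneous of degree one in $\x'-\x$. By subdividing the segment from $\x$ to $\x'$, we may assume that
\begin{equation}\label{gammasmall}
\int_s^t|\gamma_r|^2\dd r\le c_0 .
\end{equation}

\emph{Step 2: the coupling.} Let $(X',Y',Z')$ be the solution from $(s,\x')$, and let $\sigma'_r$ be its volatility coefficient. Put $\theta_r:=\sigma_r'^\top(\sigma'_r\sigma_r'^\top)^{-1}\gamma_r$ on $[s,t]$, and $\theta_r:=0$ elsewhere. Then $\sigma'_r\theta_r=\gamma_r$ and $|\theta_r|\le K|\gamma_r|$ on $[s,t]$. By Girsanov's theorem, $\tilde W:=W-\int_0^\cdot\theta_r\dd r$ is an $\mathbb F$-Brownian motion under an equivalent probability $\Q$.

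Let $(X,Y,Z)$ be the solution from $(s,\x)$ driven by $\tilde W$. Then $Y_s=u_s(\x)$, $Y_t=u_t(X)$, and $\E^\Q\int_s^t|Z_r|^2\dd r\le\eps^2$. With $\Delta X=X'-X$ and so on,
\begin{align*}
\mathrm{d}\Delta X_r&=\Phi_r\big((\Delta b_r+\gamma_r)\dd r+\Delta\sigma_r\dd\tilde W_r\big),\\
\mathrm{d}\Delta Y_r&=(-\Delta f_r+Z'_r\theta_r)\dd r+\Delta Z_r\dd\tilde W_r .
\end{align*}
The process $Y'$ is bounded, and its drift under $\Q$ has linear growth in $Z'$. It\^o's formula for $|Y'|^2$ and localization give $Z'\in\mathbb H^2(\Q)$. Gronwall's inequality then gives $X'\in\mathbb S^2(\Q)$.

Let $R_r:=\int_s^r\phi_v(\Delta b_v\dd v+\Delta\sigma_v\dd\tilde W_v)$. By \eqref{memory} and \eqref{control},
\begin{equation}\label{split}
\ell_r(\Delta X)=Gw-\int_r^t\phi_v\gamma_v\dd v+R_r .
\end{equation}
Define the finite quantities
\begin{gather*}
\mathcal X:=\sup_{s\le r\le t}\E^\Q\big[|R_r|_G^2+\beta\|\Delta X\|_r^2\big],\qquad
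\mathcal Y:=\sup_{s\le r\le t}\E^\Q|\Delta Y_r|^2+\E^\Q\int_s^t|\Delta Z_r|^2\dd r,\\
\mathcal S:=\Lambda^2+\mathcal X+\mathcal Y .
\end{gather*}

\emph{Step 3: the forward estimate.} We have $|\cdot|\le|\cdot|_G$, $\kappa^2\le\beta$, and $(\int_s^t|\gamma_r|\dd r)^2\le\eps^2\int_s^t|\gamma_r|^2\dd r\le\Lambda^2$. So \eqref{split} and the hypothesis on $u_t$ give
\begin{equation}\label{inputs}
\sup_{s\le r\le t}\E^\Q\,[\Delta X]_r^2+\E^\Q|\Delta Y_t|^2\le C_K(\Lambda^2+\mathcal X).
\end{equation}
For the second term we used that the integral in \eqref{split} vanishes at $r=t$. By Assumption \ref{A}(i),
\[
\E^\Q\int_s^t|\Delta b_r|^2\dd r\le C_K\mathcal S,\qquad
\E^\Q|\Delta\sigma_r|^2\le C_K\big(\mathcal S+\kappa^2\E^\Q|\Delta Z_r|^2\big).
\]
By \eqref{h1}, $\int_s^t|G^{-1/2}\phi_r|^2\dd r\le c_0$ and $\kappa^2|G^{-1/2}\phi_r|_{\op}^2\le c_0$. The Cauchy--Schwarz inequality and It\^o's isometry now give $\E^\Q|R_r|_G^2\le C_Kc_0\mathcal S$. By Doob's inequality,
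\[
\beta\,\E^\Q\|\Delta X\|_r^2\le2\beta\|\x'-\x\|_s^2+2\beta\,\E^\Q\sup_{[s,t]}|\Delta X-\Delta X_s|^2\le2\Lambda^2+C_Kc_0\mathcal S .
\]
Altogether,
\begin{equation}\label{Xest}
\mathcal X\le2\Lambda^2+C_Kc_0\mathcal S .
\end{equation}

\emph{Step 4: the backward estimate.} Write $Z'=Z+\Delta Z$. By \eqref{control} and \eqref{gammasmall},
\[
\E^\Q\Big(\int_s^t|Z'_r\theta_r|\dd r\Big)^2\le2K^2(\eps^2+\mathcal Y)\int_s^t|\gamma_r|^2\dd r\le2K^2(\Lambda^2+c_0\mathcal Y).
\]
The standard BSDE estimate on an interval of length at most $1$, together with \eqref{inputs}, yields
\[
\mathcal Y\le C_K(\Lambda^2+\mathcal X+c_0\mathcal Y).
\]
With \eqref{Xest} we obtain $\mathcal S\le C_K\Lambda^2+C_Kc_0\mathcal S$, where $C_K\ge1$ does not depend on $c_0$. Choose $c_0=1/(2C_K)$ and $C_0=2C_K$. Then $|u_s(\x')-u_s(\x)|^2\le\mathcal Y\le C_0\Lambda^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{local}}]
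Let $\delta\le1$, and write $\mathcal B(y,z):=\E[\sup_{[s,t]}|y|^2+\int_s^t|z_r|^2\dd r]$. Given $(y,z)\in\mathbb S^2\times\mathbb H^2$, solve the forward equation with $(y,z)$ in place of $(Y,Z)$. Then solve the backward equation along the resulting process $X$, with terminal value $\bar g(X)$. This defines a map $(y,z)\mapsto(Y,Z)$.

Compare two such constructions, allowing in the second a different initial path, a defect, and a different terminal value. Let $\mathcal A:=\E\sup_{[s,t]}|\Delta X-\Delta X_s|^2$. By \eqref{tri} and the standard estimates,
\begin{align*}
\mathcal A&\le C_K\Big(\delta\big(\E\,[\Delta X]_s^2+\mathcal A\big)+(\delta+\kappa^2)\mathcal B(\Delta y,\Delta z)+\mathcal I_{s,t}\Big),\\
\mathcal B(\Delta Y,\Delta Z)&\le C_K\Big(M^2\big(\E\,[\Delta X]_s^2+\mathcal A\big)+\E|Y'_t-\bar g(X')|^2+\mathcal I_{s,t}\Big).
\end{align*}
If $M^2(\delta+\kappa^2)$ is small in terms of $K$, the map is a contraction, and its fixed point is the unique solution. The Picard iterates starting from $0$ are $\mathbb F^{s,\chi}$-adapted, hence so is the solution. Taking $(y,z)=(Y,Z)$ and $(y',z')=(Y',Z')$ in the two inequalities gives \eqref{locest}, with $M'=C_KM$.
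\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{extend}}]
Choose $\delta$ and $\kappa_1$ so that Lemma \ref{local} applies for both $M$ and $M'$. For $s\in[(t_0-\delta)^+,t_0]$, solve the FBSDE on $[s,t_0]$ with terminal function $u_{t_0}$. If the initial path $\x$ is deterministic, then so is $Y_s$, and we set $u_s(\x):=Y_s$. By \eqref{locest}, $u_s$ is $M'$-Lipschitz for $[\,\cdot\,]_s$.

By uniqueness, $Y_s=u_s(\chi)$ when $\chi$ takes finitely many values. By \eqref{locest} and approximation, this holds for every initial path. Restricting a solution to $[r,t_0]$ then gives $Y_r=u_r(X)$.

For $s\le t\le t_0$, the restriction of this solution to $[s,t]$ solves the problem with terminal function $u_t$. It is the only solution, by Lemma \ref{local} with constant $M'$. For $s<t_0<t$, concatenate the solutions on $[s,t_0]$ and $[t_0,t]$; the result is $\mathbb F^{s,\chi}$-adapted. Any other solution satisfies $Y_{t_0}=u_{t_0}(X)$, by restriction to $[t_0,t]$. It therefore agrees with the concatenation on $[s,t_0]$, and then on $[t_0,t]$.
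\end{proof}

\end{document}
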